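\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\w}{{\bm w}}
\newcommand{\bb}{\bar b}
\newcommand{\Oi}{{\Omega^{(i)}}}
\newcommand{\en}[1]{\|#1\|_{\A}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\logH}{\Bigl(1+\log\frac Hh\Bigr)}

\title{Mesh-independent condition number and failure probability bounds for stochastic BDDC algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

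\begin{abstract}
The stochastic BDDC preconditioners of Tu and Zhang replace subdomain matrices by polynomial chaos surrogates. Their condition number estimate is a limit statement on a fixed mesh, and it assumes a sample-independent bound for the averaging operator. A non-asymptotic estimate without this assumption is proved here for two-dimensional lognormal diffusion with Gaussian covariance, vertex constraints, $\rho$-scaling, and symmetrized stochastic Galerkin surrogates of degree $d$. Outside an event of probability $C\exp(-c\min\{d^2,H^{-2}\})$, the preconditioner is positive definite and the condition number is at most $C(1+\log(H/h))^2$. The constants do not depend on $d$, the mesh size $h$, the subdomain size $H$, or the numbers of Karhunen--Lo\`eve terms. The estimate holds for the original construction when $H$ is below a fixed threshold, and for all $H$ when the local Schur complements are evaluated in energy form. For square subdomains with a fixed, sufficiently large ratio $H/h$, the order $d^2$ is shown to be optimal. The exact constant in the exponent is found in the limit $H\to0$ followed by $d\to\infty$.
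\end{abstract}

\noindent{\bf Key words:} domain decomposition, BDDC, stochastic Galerkin, lognormal coefficients, Monte Carlo methods

\section{Introduction}

Monte Carlo simulation of an elliptic equation with a random coefficient requires one large linear solve per sample. Balancing domain decomposition by constraints (BDDC), introduced in \cite{Do03} and analyzed in \cite{MD,MDT}, gives condition numbers of order $(1+\log\frac Hh)^2$ for such systems when the coefficient varies little within each subdomain. Its set-up, however, involves subdomain factorizations which must be repeated whenever the coefficient changes.

Several methods move this work to an offline stage. On a small subdomain, a few local Karhunen--Lo\`eve (KL) variables describe the coefficient well, and the subdomain operators can be expanded in polynomial chaos (PC) in these variables \cite{CJGX,Con}. Such expansions were used to precondition the interface problem in \cite{RCL}, and local surrogates were combined with FETI-DP in \cite{EG}. For coefficients with random localized defects, an offline-online Schwarz preconditioner is analyzed in \cite{KMV}.

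The work closest to ours is that of Tu and Zhang \cite{TZ}, who build the components of BDDC from local PC expansions. Their main result \cite[Theorem 5.11]{TZ} concerns the stochastic Galerkin (SG) construction on a fixed mesh. It states that the probability of a condition number bound tends to one when first the PC degree $d$ and then the numbers of KL terms tend to infinity. No rate is given, and the accuracy required of the truncations depends on the mesh. A bound for the BDDC averaging operator, uniform over all samples, is assumed \cite[Assumption 5.8]{TZ}. The theorem therefore leaves open whether the method is scalable for a given degree and a given number of KL terms, which is how it is used.

In this paper, we answer this question in the same setting: a two-dimensional lognormal coefficient with Gaussian covariance, and vertex constraints. We treat two versions of the SG construction. Version (P) is that of \cite{TZ}, with the surrogates symmetrized, and for it we require $H\le H_0$. The threshold $H_0$ depends only on the covariance, the domain and the shape regularity. Version (E) evaluates the local Schur complements in energy form and needs no such condition. Theorem \ref{thm:main} shows that, outside an event of probability
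\[
C\exp\bigl(-c\min\{d^2,\;H^{-2}+H^{-1}\sqrt d\}\bigr),
\]
the stochastic preconditioner is spectrally equivalent to the exact BDDC preconditioner of the sample. The equivalence factor is $e^{\epsilon+\tau}$, where $\epsilon=C\exp(-c\min\{d,\sqrt d/H\})$ and $\tau$ is the local KL truncation error in the maximum norm. With $\rho$-scaling, this leads to
\begin{equation}\label{eq:intro}
\PP\Bigl(\text{condition number}\le C\logH^2\Bigr)\ge 1-C\exp\bigl(-c\min\{d^2,H^{-2}\}\bigr),
\end{equation}
with no assumption on the averaging operator. All constants are independent of $h$, $H$, $d$ and the numbers of KL terms. In particular, one KL term per subdomain is enough, and the degree need not grow when the mesh is refined or subdomains are added.

The term $d^2$ cannot be improved. On square subdomains with a fixed, sufficiently large $H/h$, Theorem \ref{thm:sharp} determines the probability that the surrogates increase the condition number by more than a given factor. As $H\to0$ and then $d\to\infty$, it behaves like $\exp(-(1+o(1))\vartheta_*^2d^2/(2\sigma^2))$. Here $\sigma^2$ is the variance of the Gaussian field and $\vartheta_*=0.278\ldots$ solves $\vartheta e^{1+\vartheta}=1$.

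The analysis in \cite{TZ} rests on mean-square errors of the SG approximations. For lognormal coefficients, these approximations converge in the energy norm, see for example \cite{Gi}, but they need not converge in mean square \cite{MS}. We estimate them sample by sample instead. The main tool is a conjugation of the Galerkin system by exponential weights, an idea due to Combes and Thomas \cite{CT}, which we apply in a shifted Hermite basis. Weighted sums of Hermite coefficients of the exact solution were estimated in \cite{BCDM}, and root-exponential rates for Gaussian parameters are known for collocation \cite{BNT}. The step from local to global bounds follows the theory of BDDC with inexact solvers \cite{Do07,LW}.

Our results have some limits. The theorem in \cite{TZ} is stated for every $H$, and we do not know whether $H\le H_0$ can be dropped in version (P). We do not treat the collocation construction of \cite{TZ}, and the constants in \eqref{eq:intro} are not optimized.

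Section 2 introduces the model problem, and Section 3 recalls the exact BDDC preconditioner. The stochastic preconditioners are defined in Section 4 and analyzed in Section 5. Section 6 proves the optimality result.

\section{The lognormal problem and its finite element discretization}

Let $\Omega\subset\RR^2$ be a bounded polygonal domain. Let $a$ be a centered Gaussian field on $\RR^2$ with covariance
\begin{equation}\label{eq:cov}
\EE[a(x)a(x')]=\sigma^2\exp(-|x-x'|^2/l),\qquad \sigma,l>0 .
\end{equation}
Its samples are smooth. By the Borell--TIS inequality \cite[Theorem 2.1.1]{AT}, there is a constant $m_a$ such that
\begin{equation}\label{eq:borell}
\PP\bigl(\|a\|_{L^\infty(\Omega)}>m_a+t\bigr)\le 2e^{-t^2/(2\sigma^2)},\qquad t>0 .
\end{equation}

The field that is sampled is $\hat a$, the KL expansion of $a$ on $\Omega$ truncated after $M_{KL}$ terms. We allow $1\le M_{KL}\le\infty$. Since $\hat a$ is the conditional expectation of $a$ given the retained variables, Jensen's inequality gives
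\begin{equation}\label{eq:jensen}
\EE\,\varphi(\hat a)\le\EE\,\varphi(a)\qquad\text{for convex, lower semicontinuous }\varphi\ge0 .
\end{equation}
For each sample we solve
\[
-\nabla\cdot(\kappa\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad \kappa=e^{\hat a},
\]
with continuous piecewise linear elements on a shape-regular, quasi-uniform triangulation of size $h$. Finite element functions are identified with their nodal vectors.

\section{Domain decomposition and the exact BDDC preconditioner}

The domain is partitioned into $N$ nonoverlapping subdomains $\Oi$ of diameter at most $H$, aligned with the mesh. Each one is a connected union of a bounded number of elements of a shape-regular coarse triangulation, whose diameters are comparable to $H$. From now on, $C$ and $c$ are positive constants that depend only on $\sigma$, $l$, $\Omega$ and these regularity parameters. We have
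\begin{equation}\label{eq:geom}
H\le C,\qquad N\le CH^{-2},\qquad |\Oi\cap B(x,s)|\ge cs^2\quad(x\in\Oi,\ 0<s\le H).
\end{equation}

Let $W^{(i)}$ be the finite element space on $\Oi$, with zero values on $\partial\Omega$, and let $A^{(i)}$ be its stiffness matrix. We split the local unknowns in two ways. The first splitting is into interior unknowns $I$ and interface unknowns $\Gamma$. The second is into the primal unknowns $c$, at the subdomain vertices, and the remaining unknowns $r$. The subspaces belonging to $I$ and $r$ are $W_I^{(i)}$ and $W_r^{(i)}$, and the seminorm $|v|_1=\|\nabla v\|_{L^2(\Oi)}$ is a norm on both. Put
\[
X^{(i)}=(A^{(i)}_{rr})^{-1}A^{(i)}_{rc},\quad
S^{(i)}_\Pi=A^{(i)}_{cc}-A^{(i)}_{cr}X^{(i)},\quad
S^{(i)}_\Gamma=A^{(i)}_{\Gamma\Gamma}-A^{(i)}_{\Gamma I}(A^{(i)}_{II})^{-1}A^{(i)}_{I\Gamma}.
\]
Assembly of the last two gives the coarse matrix $S_\Pi$ and the interface operator $S_\Gamma$.

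Let $\widetilde A$ be obtained by assembling the $A^{(i)}$ at the primal unknowns only. Block elimination gives
\begin{equation}\label{eq:Ainv}
\widetilde A^{-1}=\begin{bmatrix}A_{rr}^{-1}&0\\0&0\end{bmatrix}+\Psi S_\Pi^{-1}\Psi^T,
\qquad \Psi=\begin{bmatrix}-X\\ I\end{bmatrix},
\end{equation}
where $A_{rr}=\operatorname{diag}(A_{rr}^{(i)})$ and $X$ acts on each subdomain as $X^{(i)}$. The interface block of $\widetilde A^{-1}$ is the inverse of the partially assembled Schur complement $\widetilde S_\Gamma$. Let $\widetilde R$ be the injection of the continuous interface space into the partially assembled one. Let $\widetilde R_D$ be a scaled injection, possibly sample dependent, with $\widetilde R_D^T\widetilde R=I$. The exact BDDC preconditioner is
\begin{equation}\label{eq:M}
\M^{-1}=\widetilde R_D^T\widetilde S_\Gamma^{-1}\widetilde R_D .
\end{equation}
In the $\rho$-scaling, a non-primal node shared by $\Oi$ and $\Omega^{(j)}$ has weight $\rho_i/(\rho_i+\rho_j)$ in $\Oi$. Here $\rho_i$ is any number between the minimum and the maximum of $\kappa$ on $\Oi$.

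We use two known facts \cite{MD,MDT,TW}. First, the eigenvalues of $\M^{-1}S_\Gamma$ lie in $[1,\|E_D\|^2_{\widetilde S_\Gamma}]$, where $E_D=\widetilde R\widetilde R_D^T$ is the averaging operator. Second, if $\kappa=\rho_i$ on each $\Oi$ and the $\rho$-scaling is used, then $\|E_D\|^2_{\widetilde S_\Gamma}\le C(1+\log\frac Hh)^2$, whatever the values $\rho_i$. Comparing $\kappa$ with the piecewise constant coefficient $\rho_i$, we obtain for the $\rho$-scaling
\begin{equation}\label{eq:exact}
\cond(\M^{-1}S_\Gamma)\le Ce^{2\osc}\logH^2,\qquad
\osc=\max_i\Bigl(\sup_\Oi\hat a-\inf_\Oi\hat a\Bigr).
\end{equation}
Here $\cond$ is the ratio of the extreme eigenvalues. We set it to $\infty$ if one of the two factors is undefined or not positive definite.

\section{Stochastic BDDC preconditioners}

\subsection{Local KL variables}

We omit the index $i$ when only one subdomain is involved. Let $\lambda_1\ge\lambda_2\ge\dots>0$ be the eigenvalues of the kernel \eqref{eq:cov} on $\Oi$. The eigenfunctions $a_m$ form an orthonormal basis of $L^2(\Oi)$. As in \cite[(4.9)]{TZ}, the local variables of a sample are obtained by projection:
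\[
\xi_m=\lambda_m^{-1/2}\int_\Oi\hat a\,a_m\,dx,\qquad b_m=\sqrt{\lambda_m}\,a_m,\qquad
\hat a=\sum_{m\ge1}\xi_mb_m\ \text{ on }\Oi .
\]
We keep $M_i$ terms, $1\le M_i<\infty$, and write $\xi=(\xi_1,\dots,\xi_{M_i})$ and $b=(b_1,\dots,b_{M_i})$. The truncation error is
\[
\tau=\max_i\|\hat a-b^{(i)}\cdot\xi^{(i)}\|_{L^\infty(\Oi)} .
\]
A subscript $*$ marks matrices formed with the coefficient $e^{b(x)\cdot\xi}$ in place of $\kappa$.

\subsection{The SG construction}

In the offline stage, $\xi$ is a variable in $\RR^{M_i}$, and $\langle\cdot\rangle$ is the integral with respect to the standard Gaussian measure. Let $\psi_\alpha$ be the orthonormal Hermite polynomials. Let $\Pol_n$ be the polynomials of total degree at most $n$, and $P_n$ the orthogonal projection onto $\Pol_n$. The SG surrogates of $A_{rr}^{-1}$ and $X$ are the matrices $B_d$ and $X_d$ with entries in $\Pol_d$ that solve
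\[
P_d[A_{*,rr}B_d]=I,\qquad P_d[A_{*,rr}X_d]=P_d[A_{*,rc}].
\]
For the local coarse matrix we consider the projected and the energy versions
\[
\text{(P)}\quad S_{\Pi,d}=P_d[A_{*,cc}-A_{*,cr}X_d],\qquad\qquad
\text{(E)}\quad S_{\Pi,d}=\begin{bmatrix}-X_d\\ I\end{bmatrix}^TA_*\begin{bmatrix}-X_d\\ I\end{bmatrix}.
\]
Replacing the splitting $(r,c)$ by $(I,\Gamma)$ defines $S_{\Gamma,d}$ in the same way. Version (P) is the construction in \cite[Section 4.2.1]{TZ}. Version (E) is the Galerkin matrix of the approximate basis functions, as is common for inexact BDDC \cite{Do07}. It needs sparse matrix products in the online stage, but no subdomain solves. The matrices $B_d$, $S_{\Pi,d}$ and $S_{\Gamma,d}$ are replaced by their symmetric parts, which does not change their quadratic forms.

In the online stage, the surrogates are evaluated at $\xi^{(i)}$. We substitute $B_d^{(i)}$, $X_d^{(i)}$ and $S^{(i)}_{\Pi,d}$ for $(A^{(i)}_{rr})^{-1}$, $X^{(i)}$ and $S^{(i)}_\Pi$ in \eqref{eq:Ainv} and \eqref{eq:M}. The resulting matrices are denoted by $S_{\Pi,P}$, $\Psi_P$, $\widetilde A_P^{-1}$ and $\M_P^{-1}$. The operator to be preconditioned is $F$. It is either the exact $S_\Gamma$ or the surrogate $S_{\Gamma,F}$ assembled from the $S^{(i)}_{\Gamma,d}$.

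\section{Analysis of the stochastic BDDC preconditioners}

We first bound the local KL modes. We then estimate the SG error at a given point $\xi$, and finally pass from the subdomains to the global operators.

Fix a point $x_i\in\Oi$, and split $b$ into a constant part and a fluctuation:
\[
\bb=(b_1(x_i),0,\dots,0),\qquad \beta_1=b_1-b_1(x_i),\qquad \beta_m=b_m\ \ (m\ge2).
\]
Thus $b(x)=\bb+\beta(x)$ with $\beta=(\beta_1,\dots,\beta_{M_i})$.

\begin{lemma}\label{lem:KL}
On $\Oi$ we have $|b|\le\sigma$, $|\beta|\le2\sigma$, and
\begin{equation}\label{eq:modes}
|\beta_m(x)|\le C_0Hm^{-3},\qquad m\ge1,
\end{equation}
for a constant $C_0$. Moreover, for $t>0$ and any numbers $k_m\in[0,1]$,
\begin{equation}\label{eq:tails}
\PP\Bigl(\sum_mk_m\xi_m^2>t\Bigr)\le\exp\Bigl(-\frac t4+\frac12\sum_mk_m\Bigr),\qquad
\PP\Bigl(\max_i|\xi_1^{(i)}|>t\Bigr)\le Ce^{-ct^2}.
\end{equation}
\end{lemma}

\begin{proof}
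The variables $\xi_m^0=\lambda_m^{-1/2}\int_\Oi a\,a_m$ are independent and standard normal, and $b_m(x)=\EE[a(x)\xi_m^0]$. Hence $\sum_{m\ge1}b_m(x)^2=\sigma^2$ and $|b_m(x)-b_m(x')|\le C|x-x'|$. This proves the first two bounds, and \eqref{eq:modes} for $m=1$.

By the optimality of the KL expansion, $\lambda_m$ is at most the mean-square $L^2(\Oi)$ distance from $a$ to any fixed space of dimension less than $m$. Cover $\Oi$ by $J^2$ squares of side $H/J$, and approximate $a$ on each by its Taylor polynomial of degree $k-1$. Every derivative of $a$ has constant variance, so
\[
\lambda_m\le C_kH^2(H/J)^{2k}\qquad\text{if } m>J^2k(k+1)/2 .
\]
For $2\le m\le78$ take $k=J=1$. For $m>78$ take $k=12$ and the largest allowed $J$. In both cases $\lambda_m\le CH^4m^{-12}$. Averaging $b_m$ over $\Oi\cap B(x,s)$ and using \eqref{eq:geom} gives $|b_m(x)|\le Cs+Cs^{-1}\sqrt{\lambda_m}$. The choice $s=Hm^{-3}$ proves \eqref{eq:modes}.

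By \eqref{eq:jensen},
\[
\EE\exp\Bigl(\tfrac14\sum_m k_m\xi_m^2\Bigr)\le\prod_m(1-k_m/2)^{-1/2}\le\exp\Bigl(\tfrac12\sum_mk_m\Bigr),
\]
and Markov's inequality gives the first bound in \eqref{eq:tails}. The kernel \eqref{eq:cov} is bounded below on $\Omega\times\Omega$, so the Rayleigh quotient of a constant gives $\lambda_1\ge c|\Oi|$. Hence $|\xi_1^{(i)}|\le C\|\hat a\|_{L^\infty(\Omega)}$ for all $i$. Finally, $\EE\exp(c\|\hat a\|^2_{L^\infty(\Omega)})\le C$ by \eqref{eq:borell} and \eqref{eq:jensen}.
\end{proof}

The next three lemmas are deterministic and concern one subdomain. We write $(p,\phi)=\langle p\cdot\phi\rangle$ and $\|p\|^2=(p,p)$. For $\zeta\in\RR^{M_i}$ and a weight $\w\in[1,\infty)^{M_i}$, define operators on polynomials by
\[
T_\zeta p=p(\cdot+\zeta),\qquad Q_\w\psi_\alpha=\w^\alpha\psi_\alpha,\qquad U_\w=T_{-\bb}Q_\w T_{\bb}.
\]
Products and quotients involving $\w$ are taken componentwise. These operators preserve each $\Pol_n$ and fix the constants. Also, $Q_\w$ is self-adjoint and $U_\w U_{\w'}=U_{\w\w'}$. For $p,\phi\in\Pol_n$,
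\begin{equation}\label{eq:rules}
\begin{gathered}
\langle e^{\zeta\cdot\xi}p\phi\rangle=e^{|\zeta|^2/2}(T_\zeta p,T_\zeta\phi),\qquad
T_\zeta Q_\w=Q_\w T_{\w\zeta},\\
\|T_\zeta p-p\|\le(e^{\sqrt n|\zeta|}-1)\|p\|.
\end{gathered}
\end{equation}
The first identity is a change of variables. For the other two statements, write $T_\zeta=\exp(\sum_m\zeta_m\partial_m)$ and use $\partial_m\psi_\alpha=\sqrt{\alpha_m}\psi_{\alpha-e_m}$. This gives $\partial_mQ_\w=w_mQ_\w\partial_m$ and $\sum_m\|\partial_mp\|^2\le n\|p\|^2$.

Mehler's formula \cite{SzBook} states that $\sum_kt^k\psi_k(s)^2=(1-t^2)^{-1/2}e^{ts^2/(1+t)}$ for $0\le t<1$. If all $w_m>1$, we apply it with $t=w_m^{-2}$, and the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:mehler}
|p(\xi)|\le K_\w\,e^{|\xi/\w|^2/2}\,\|Q_\w p\|,\qquad K_\w=\prod_m(1-w_m^{-4})^{-1/4}.
\end{equation}

On $\Pol_n\otimes W^{(i)}$, the Galerkin form and its seminorm are
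\[
\A(u,v)=\int_\Oi\langle e^{b(x)\cdot\xi}\,\nabla u\cdot\nabla v\rangle\,dx,\qquad \en u^2=\A(u,u).
\]
The gradient always acts on $x$. For a function $q$ of $x$ and $\xi$, we put $\|q\|_0^2=\int_\Oi\|q(x)\|^2dx$. We call $\w$ {\em $n$-admissible} if
\[
\sqrt n\,|\w\beta(x)-\beta(x)|\le1/6\qquad\text{for all }x\in\Oi .
\]
This condition involves only the fluctuation $\beta$, which is of order $H$.

\begin{lemma}\label{lem:weight}
Let $\w$ be $n$-admissible with all $w_m>1$, and let $U=U_\w$. For $u,v\in\Pol_n\otimes W^{(i)}$,
\begin{align}
|\A(u,U^2v)-\A(Uu,Uv)|&\le\tfrac12\en{Uu}\en{Uv},\label{eq:w1}\\
|\langle U^2u\rangle|_1&\le Ce^{|\w\bb|^2}\en{Uu},\label{eq:w2}\\
|u(\xi)|_1&\le CK_\w e^{|\xi/\w|^2}\en{Uu},\label{eq:w3}\\
\|Q_\w P_n[e^{b\cdot\xi}\nabla u]\|_0&\le Ce^{\sqrt n(|\w\bb|+2\sigma)}\en{Uu}.\label{eq:w4}
\end{align}
\end{lemma}

\begin{proof}
Write $Q=Q_\w$. For fixed $x$, let $g_u=T_bU\nabla u=T_\beta QT_{\bb}\nabla u$. By \eqref{eq:rules},
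\[
\A(Uu,Uv)=\int_\Oi e^{|b|^2/2}(g_u,g_v)\,dx,\qquad\text{so that}\quad\|g_u\|_0\le\en{Uu}.
\]
The commutation rule in \eqref{eq:rules} gives
\begin{equation}\label{eq:comm}
QT_b\nabla u=T_{\beta/\w-\beta}\,g_u,\qquad Q^{-1}T_bU^2\nabla v=T_{\w\beta-\beta}\,g_v .
\end{equation}
Both shifts on the right have length at most $1/(6\sqrt n)$. Therefore
\[
(T_b\nabla u,T_bU^2\nabla v)=(QT_b\nabla u,\;Q^{-1}T_bU^2\nabla v)
\]
differs from $(g_u,g_v)$ by at most $(e^{1/3}-1)\|g_u\|\|g_v\|$. Multiplying by $e^{|b|^2/2}$ and integrating proves \eqref{eq:w1}, since $e^{1/3}-1<1/2$.

Next, $U^2\nabla u=QT_{-\w\bb-\beta}\,g_u$. The operator $Q$ preserves means, and
\[
|\langle T_\zeta g\rangle|=e^{-|\zeta|^2/2}|\langle e^{\zeta\cdot\xi}g\rangle|\le e^{|\zeta|^2/2}\|g\| .
\]
Since $|\w\bb+\beta|^2/2\le|\w\bb|^2+4\sigma^2$, we obtain \eqref{eq:w2}.

For \eqref{eq:w3}, note that $g_u=Qp$ with $p=T_{\w\beta+\bb}\nabla u$. Apply \eqref{eq:mehler} to $p$ at the point $\xi-\w\beta-\bb$, and use $|(\xi-\w\beta-\bb)/\w|^2\le2|\xi/\w|^2+18\sigma^2$.

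Finally, for a vector $\phi$ with components in $\Pol_n$,
\[
(QP_n[e^{b\cdot\xi}\nabla u],\phi)=e^{|b|^2/2}(T_b\nabla u,T_bQ\phi)=e^{|b|^2/2}(QT_b\nabla u,T_{\w b}\phi).
\]
By \eqref{eq:comm} and \eqref{eq:rules}, the modulus of this is at most $Ce^{\sqrt n|\w b|}\|g_u\|\|\phi\|$. Now \eqref{eq:w4} follows from
\begin{equation}\label{eq:wb}
|\w b|\le|\w\bb|+|\beta|+|\w\beta-\beta|\le|\w\bb|+2\sigma+1/(6\sqrt n).
\end{equation}
\end{proof}

All surrogates come from Galerkin problems of one type. Let $V$ be $W_r^{(i)}$ or $W_I^{(i)}$. Let $z\in W^{(i)}$, and let $f$ be a linear functional on $V$, with norm $\|f\|_{-1}$ dual to $|\cdot|_1$. Neither $z$ nor $f$ depends on $\xi$. Define $u_n\in z+\Pol_n\otimes V$ and the projected flux $q_n$ by
\begin{equation}\label{eq:gal}
\A(u_n,v)=f(\langle v\rangle)\quad\text{for all }v\in\Pol_n\otimes V,\qquad q_n=P_n[e^{b\cdot\xi}\nabla u_n].
\end{equation}
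We measure the data by $\N=\|f\|_{-1}+|z|_1$.

\begin{lemma}\label{lem:incr}
Let $n\ge1$, $\omega\ge1$, and all $w_m>1$. Assume that $\omega\w$ is $n$-admissible, and put $J=\omega^{-n}e^{|\omega\w\bb|^2}\N$. Then
\[
\en{U_\w(u_n-u_{n-1})}\le CJ,\qquad
\|Q_\w(q_n-q_{n-1})\|_0\le CJe^{\sqrt n(|\omega\w\bb|+2\sigma)} .
\]
\end{lemma}

\begin{proof}
Let $k\le n$, $\bar U=U_{\omega\w}$ and $v=u_k-z$. Testing the equation for $u_k$ with $\bar U^2v$ gives
\[
\A(v,\bar U^2v)=f(\langle\bar U^2v\rangle)-\A(z,\bar U^2v).
\]
We have $\bar Uz=z$ and $\en z\le C|z|_1$. Hence \eqref{eq:w1} and \eqref{eq:w2} imply
\begin{equation}\label{eq:stab}
\en{\bar U(u_k-z)}+\en{\bar Uu_k}\le Ce^{|\omega\w\bb|^2}\N,\qquad k\le n .
\end{equation}

Now put $e=u_n-u_{n-1}$ and $v=\omega^{-n}U_{(\omega,\dots,\omega)}(u_n-z)$. Translations do not change the homogeneous part of degree $n$ of a polynomial in $\Pol_n$, and $Q_{(\omega,\dots,\omega)}$ multiplies this part by $\omega^n$. Hence $e$ and $v$ have the same part of degree $n$, that is, $e-v\in\Pol_{n-1}\otimes V$. Galerkin orthogonality gives $\A(e,U_\w^2(e-v))=0$. The weight $\w$ is also $n$-admissible, so \eqref{eq:w1} and \eqref{eq:stab} yield
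\[
\en{U_\w e}\le3\en{U_\w v}=3\omega^{-n}\en{\bar U(u_n-z)}\le CJ .
\]

For the fluxes, write
\[
q_n-q_{n-1}=P_n[e^{b\cdot\xi}\nabla e]+(P_n-P_{n-1})[e^{b\cdot\xi}\nabla u_{n-1}].
\]
The first term is bounded by \eqref{eq:w4}. For the second, use $\|Q_\w(P_n-P_{n-1})\phi\|\le\omega^{-n}\|Q_{\omega\w}P_n\phi\|$, then \eqref{eq:w4} with the weight $\omega\w$, and then \eqref{eq:stab}.
\end{proof}

We now choose the weights. Set
\[
\eta=\min\Bigl\{1,\frac1{24C_0},\frac1{64\sigma},\frac1{256\sigma^2}\Bigr\},\qquad H_0=\frac\eta{128\sigma},
\]
and, for $n\ge1$,
\begin{equation}\label{eq:param}
\begin{gathered}
\mu_n=\frac\eta{H\sqrt n},\qquad \nu_n=\min\{\mu_n,\eta\sqrt n\},\qquad \gamma_n=n\min\{1,\mu_n\},\\
\w_n=(1+\nu_n,\;1+2^2\mu_n,\;1+3^2\mu_n,\;\dots,\;1+M_i^2\mu_n).
\end{gathered}
\end{equation}
The sequence $\gamma_n=\min\{n,\eta\sqrt n/H\}$ is increasing, and $\gamma_n\ge c\sqrt n$. The weights grow with the index $m$, which will make the estimates independent of $M_i$.

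\begin{lemma}\label{lem:local}
In version (P), assume $H\le H_0$. There is a constant $d_0$ with the following property. Suppose that $d\ge d_0$ and that $\xi\in\RR^{M_i}$ satisfies
\begin{equation}\label{eq:good}
|\xi/\w_n|^2\le\gamma_n/8\qquad\text{for all }n\ge d .
\end{equation}
Then $\epsilon_0=Ce^{-\gamma_d/16}$ is at most $1/4$, and at the point $\xi$ we have
\begin{equation}\label{eq:loc}
\begin{gathered}
(1-\epsilon_0)A_{*,rr}^{-1}\le B_d\le(1+\epsilon_0)A_{*,rr}^{-1},\qquad
(1-\epsilon_0)S_{*,\Pi}\le S_{\Pi,d}\le(1+\epsilon_0)S_{*,\Pi},\\
\|(X_d-X_*)y\|^2_{A_{*,rr}}\le\epsilon_0^2\,y^TS_{*,\Pi}\,y\qquad\text{for all }y .
\end{gathered}
\end{equation}
In addition, $(1-\epsilon_0)S_{*,\Gamma}\le S_{\Gamma,d}\le(1+\epsilon_0)S_{*,\Gamma}$.
\end{lemma}

\begin{proof}
{\bf Increments.} Let $n\ge d_0\ge\max\{\eta^{-2},(128\sigma)^2\}$. Take $\w=\w_n$ and $\omega=1+\min\{1,\mu_n\}$. Then $\omega w_m-1\le3m^2\mu_n$ for every $m$. By \eqref{eq:modes},
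\[
\sqrt n\,|\omega\w\beta-\beta|\le3\eta C_0\Bigl(\sum_mm^{-2}\Bigr)^{1/2}\le1/6,
\]
so $\omega\w$ is $n$-admissible. We also have $\omega^{-n}\le e^{-\gamma_n/2}$.

We compare the other factors in Lemma \ref{lem:incr} with this gain. Since $\eta\sqrt n\ge1$, we have $\nu_n^2\le\nu_n\sqrt n\le\eta\gamma_n$. Together with $|\omega\w\bb|\le2\sigma(1+\nu_n)$, this gives
\[
|\omega\w\bb|^2\le8\sigma^2+\frac{\gamma_n}{32},\qquad
\sqrt n(|\omega\w\bb|+2\sigma)\le4\sigma\sqrt n+\frac{\gamma_n}{32}.
\]
If $H\le H_0$, then $4\sigma\sqrt n\le\gamma_n/32$. This is the only use of $H\le H_0$, and it affects only the fluxes. Next, $-\log(1-w^{-4})\le\log(1+\frac1{w-1})$ for $w>1$. Therefore
\[
4\log K_\w\le\log(1+\nu_n^{-1})+\int_0^\infty\log\Bigl(1+\frac1{\mu_nt^2}\Bigr)dt
\le\nu_n^{-1/2}+\pi\mu_n^{-1/2}\le Cn^{1/4}.
\]
For $d_0$ large, it follows that $\log K_\w\le\gamma_n/32$. By Lemma \ref{lem:incr}, \eqref{eq:w3} and \eqref{eq:mehler}, every $\xi\in\RR^{M_i}$ satisfies
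\begin{equation}\label{eq:incr}
|(u_n-u_{n-1})(\xi)|_1+\|(q_n-q_{n-1})(\xi)\|_{L^2(\Oi)}\le Ce^{-3\gamma_n/8}\,e^{|\xi/\w_n|^2}\N .
\end{equation}
Here and below, the statements about fluxes are made only for $H\le H_0$.

{\bf Limits.} Let $u(\xi)\in z+V$ be the finite element solution with coefficient $e^{b\cdot\xi}$ and data $f$, $z$. Let $q=e^{b\cdot\xi}\nabla u$. Both are continuous in $\xi$ and grow at most exponentially. Polynomials are dense in $L^2$ for the Gaussian measure weighted by $e^{2\sigma|\xi|}$, because this measure has exponential moments. C\'ea's lemma therefore gives $\en{u-u_n}\to0$. By \eqref{eq:incr}, $u_n$ converges locally uniformly in $\xi$, so its limit is $u$.

The fluxes $q_n$ converge locally uniformly by \eqref{eq:incr}, and in $\|\cdot\|_0$ by Lemma \ref{lem:incr}. For $n\ge|\alpha|$, the coefficient $\langle q_n\psi_\alpha\rangle$ equals $\langle e^{b\cdot\xi}\nabla u_n\psi_\alpha\rangle$. It tends to $\langle q\psi_\alpha\rangle$ since $\en{u-u_n}\to0$. So the limit of $q_n$ is $q$.

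Now assume \eqref{eq:good} and sum \eqref{eq:incr} over $n>d$. Since $\sum_ne^{-\gamma_n/8}\le C$, we get
\begin{equation}\label{eq:point}
|(u-u_d)(\xi)|_1+\|(q-q_d)(\xi)\|_{L^2(\Oi)}\le Ce^{-\gamma_d/8}\N .
\end{equation}

{\bf Relative errors.} Let $L=\|b\cdot\xi\|_{L^\infty(\Oi)}$. By \eqref{eq:wb}, \eqref{eq:good} and $\nu_d^2\le\eta\gamma_d$,
\[
L\le\sup_x|\w_db(x)|\;|\xi/\w_d|\le(\sigma\nu_d+C)\sqrt{\gamma_d/8}\le\gamma_d/16+C .
\]
Note also that $e^{-L}|v|_1^2\le v^TA_*v\le e^L|v|_1^2$.

First take $V=W_r^{(i)}$ and $z=0$. Then $f^TB_df=f(u_d)$, and \eqref{eq:point} gives
\[
|f^T(B_d-A_{*,rr}^{-1})f|\le Ce^{-\gamma_d/8}\|f\|_{-1}^2\le Ce^{L-\gamma_d/8}f^TA_{*,rr}^{-1}f .
\]

Next take $f=0$, and let $z$ minimize $|z|_1$ among the functions with primal values $y$. Then $|z|_1^2\le e^Ly^TS_{*,\Pi}y$. In the splitting $(r,c)$ we have $u_d=(-X_dy,y)$ and $u=(-X_*y,y)$. Hence
\[
\|(X_d-X_*)y\|_{A_{*,rr}}\le e^{L/2}|u_d-u|_1\le Ce^{L-\gamma_d/8}(y^TS_{*,\Pi}y)^{1/2}.
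\]
In version (E), orthogonality gives $y^T(S_{\Pi,d}-S_{*,\Pi})y=\|(X_d-X_*)y\|^2_{A_{*,rr}}$. In version (P), the $r$-components of $P_d[A_*u_d]$ vanish, so
\begin{equation}\label{eq:flux}
y^TS_{\Pi,d}\,y=z^TP_d[A_*u_d]=\int_\Oi q_d\cdot\nabla z\,dx,\qquad
y^TS_{*,\Pi}\,y=\int_\Oi q\cdot\nabla z\,dx .
\end{equation}
By \eqref{eq:point}, the difference is at most $Ce^{L-\gamma_d/8}y^TS_{*,\Pi}y$ in modulus. The same argument with $V=W_I^{(i)}$ treats $S_{\Gamma,d}$. Finally, $Ce^{L-\gamma_d/8}\le Ce^{-\gamma_d/16}$, and this is at most $1/4$ if $d_0$ is large.
\end{proof}

We return to the random variables $\xi^{(i)}$, and define
\[
\Lambda=\min\{d^2,\;H^{-2}+H^{-1}\sqrt d\}.
\]

\begin{lemma}\label{lem:prob}
Let $d\ge d_0$, and let $G$ be the event that $\xi^{(i)}$ satisfies \eqref{eq:good} for every $i$. Then $\PP(G)\ge1-Ce^{-c\Lambda}$.
\end{lemma}

\begin{proof}
It suffices that the first coordinate, and the sum over the other coordinates, each contribute at most $\gamma_n/16$ to $|\xi/\w_n|^2$. Considering $\mu_n\le1$ and $\mu_n\ge1$ separately, we find
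\begin{equation}\label{eq:range}
(1+\mu_n)^2\gamma_n\ge n\mu_n(1+\mu_n)=\eta H^{-1}\sqrt n+\eta^2H^{-2}.
\end{equation}
If $\nu_n\ne\mu_n$, then $\mu_n>\nu_n=\eta\sqrt n\ge1$, and so $(1+\nu_n)^2\gamma_n\ge\eta^2n^2$. In all cases, $(1+\nu_n)^2\gamma_n\ge\eta^2\Lambda$ for $n\ge d$. The condition on the first coordinate thus holds for all $n$ and $i$ if $\max_i|\xi_1^{(i)}|^2\le\eta^2\Lambda/16$. By \eqref{eq:tails}, this fails with probability at most $Ce^{-c\Lambda}$.

For $m\ge2$, let $k_m=(1+\mu_n)^2/(1+m^2\mu_n)^2\le1$. Comparison with an integral gives $\sum_mk_m\le C(1+\mu_n^{-1/2})\le Cn^{1/4}$. By \eqref{eq:tails} and \eqref{eq:range},
\[
\PP\Bigl(\sum_{m\ge2}\frac{\xi_m^2}{(1+m^2\mu_n)^2}>\frac{\gamma_n}{16}\Bigr)
\le\exp\Bigl(-\frac{(1+\mu_n)^2\gamma_n}{64}+Cn^{1/4}\Bigr)\le Ce^{-c(H^{-2}+H^{-1}\sqrt n)} .
\]
We sum over $n\ge d$ and over the $N\le CH^{-2}$ subdomains. After decreasing $c$, the sum is at most $C\exp(-c(H^{-2}+H^{-1}\sqrt d))$.
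\end{proof}

The errors in \eqref{eq:loc} are relative to the local energies. For this reason they do not accumulate over the subdomains.

\begin{lemma}\label{lem:global}
Suppose that \eqref{eq:loc} holds on every subdomain with some $\epsilon_0\le1/4$. Then $S_{\Pi,P}$ is positive definite and
\[
e^{-4\epsilon_0-\tau}\M^{-1}\le\M_P^{-1}\le e^{4\epsilon_0+\tau}\M^{-1}.
\]
\end{lemma}

\begin{proof}
In this proof, matrices without the index $i$ are global. Summing \eqref{eq:loc} over the subdomains gives
\[
(1-\epsilon_0)S_{*,\Pi}\le S_{\Pi,P}\le(1+\epsilon_0)S_{*,\Pi},\qquad
\|(X_d-X_*)y\|_{A_{*,rr}}\le\epsilon_0\|y\|_{S_{*,\Pi}} .
\]
For $f=(f_r,f_c)$, let
\[
s=\|f_r\|_{A_{*,rr}^{-1}},\qquad t=\|\Psi_*^Tf\|_{S_{*,\Pi}^{-1}},\qquad t_P=\|\Psi_P^Tf\|_{S_{*,\Pi}^{-1}} .
\]
By \eqref{eq:Ainv}, $f^T\widetilde A_*^{-1}f=s^2+t^2$. By duality,
\[
|t_P-t|\le\sup_{y\ne0}\frac{f_r^T(X_*-X_d)y}{\|y\|_{S_{*,\Pi}}}\le\epsilon_0s .
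\]
Hence $(s^2+t_P^2)/(s^2+t^2)$ lies between $(1-\epsilon_0)^2$ and $(1+\epsilon_0)^2$. Moreover, $f^T\widetilde A_P^{-1}f/(s^2+t_P^2)$ lies between $1-\epsilon_0$ and $(1-\epsilon_0)^{-1}$. Since $\epsilon_0\le1/4$, we conclude that
\[
e^{-4\epsilon_0}\widetilde A_*^{-1}\le\widetilde A_P^{-1}\le e^{4\epsilon_0}\widetilde A_*^{-1}.
\]
The definition of $\tau$ gives $e^{-\tau}\widetilde A\le\widetilde A_*\le e^\tau\widetilde A$. It remains to take the interface block and to apply $\widetilde R_D$ on both sides.
\end{proof}

\begin{theorem}\label{thm:main}
Let $F=S_\Gamma$ or $F=S_{\Gamma,F}$. Use version (E) with any $H$, or version (P) with $H\le H_0$. There are constants $C,c>0$, independent of $h$, $H$, $d$, $M_{KL}$ and the $M_i\ge1$, for which the following holds.
\begin{enumerate}
\item[(a)] Let the scaling be arbitrary, and put $\epsilon=C\exp(-c\min\{d,\sqrt d/H\})$. With probability at least $1-Ce^{-c\Lambda}$, the matrices $S_{\Pi,P}$, $\M_P^{-1}$ and $F$ are positive definite, and
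\[
e^{-\epsilon-\tau}\M^{-1}\le\M_P^{-1}\le e^{\epsilon+\tau}\M^{-1},\qquad
e^{-\epsilon-\tau}S_\Gamma\le F\le e^{\epsilon+\tau}S_\Gamma .
\]
On this event,
\begin{equation}\label{eq:ratio}
\cond(\M_P^{-1}F)\le e^{4(\epsilon+\tau)}\cond(\M^{-1}S_\Gamma).
\end{equation}
With $M_{\min}=\min_iM_i$, the truncation error satisfies, for $t>0$,
\[
\PP(\tau>t)\le CH^{-2}\exp(-cM_{\min}t^2/H^2).
\]
\item[(b)] With the $\rho$-scaling, for every $t\ge1$,
\[
\PP\Bigl(\cond(\M_P^{-1}F)>Ce^t\logH^2\Bigr)\le Ce^{-c\Lambda}+Ce^{-ct^2/H^2}.
\]
In particular, \eqref{eq:intro} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
If $d<d_0$, then $\Lambda\le d_0^2$, and the bounds involving $\Lambda$ are trivial for $C$ large. Let $d\ge d_0$.

{\bf Spectral equivalence.} On the event $G$ of Lemma \ref{lem:prob}, Lemma \ref{lem:local} applies on every subdomain. Since $\gamma_d\ge\eta\min\{d,\sqrt d/H\}$, we may choose the constants so that $4\epsilon_0\le\epsilon$. Lemma \ref{lem:global} gives the bounds for $\M_P^{-1}$. The bounds for $S_{\Gamma,F}$ follow by summing the last estimate of Lemma \ref{lem:local} and using $e^{-\tau}S_\Gamma\le S_{*,\Gamma}\le e^\tau S_\Gamma$. Together they imply \eqref{eq:ratio}.

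{\bf Truncation and oscillation.} Let $Z^2=\max_i\sum_{m\ge1}m^{-4}(\xi_m^{(i)})^2$. By \eqref{eq:modes} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Z}
\tau\le C_0HM_{\min}^{-1/2}Z,\qquad \osc\le CHZ .
\end{equation}
By \eqref{eq:tails}, $\PP(Z>s)\le CH^{-2}e^{-s^2/4}$. This completes the proof of (a).

{\bf Condition number.} On $G$ we have $\epsilon_0\le1/4$, so \eqref{eq:exact} and \eqref{eq:Z} give
\[
\cond(\M_P^{-1}F)\le Ce^{4\tau+2\osc}\logH^2\le Ce^{CHZ}\logH^2 .
\]
Finally, $\PP(CHZ>t)\le CH^{-2}e^{-ct^2/H^2}$. For $t\ge1$, the factor $H^{-2}$ is absorbed by decreasing $c$.
\end{proof}

\begin{remark}
Fix the mesh, with $H\le H_0$ in version (P). Let $d$ and $M_{\min}$ tend to infinity in any order or jointly, with $M_{KL}$ arbitrary. Then $\Lambda\to\infty$, and $\epsilon+\tau\to0$ in probability. If $\|E_D\|_{\widetilde S_\Gamma}\le C_{ED}$ is assumed, as in \cite{TZ}, then \eqref{eq:ratio} gives $\cond(\M_P^{-1}F)\le(1+o(1))C_{ED}^2$ with probability tending to one. This recovers the conclusion of \cite[Theorem 5.11]{TZ} for these meshes.
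\end{remark}

\begin{remark}
Let $0<\delta<1/2$ and $\ell=\log(1/\delta)$. By \eqref{eq:intro}, the failure probability is at most $\delta$ if $d\ge C\sqrt\ell$ and $H\le c/\sqrt\ell$. This holds for every $h$, and with $M_i=1$.
\end{remark}

\begin{remark}\label{rem:norm}
The term $d^2$ comes from expanding the scalar factor $e^{\bb\cdot\xi}$, and it can be removed by changing the algorithm. Apply the SG construction to $e^{\beta(x)\cdot\xi}$. In the online stage, multiply $B_d$ by $e^{-\bb\cdot\xi}$ and the local Schur complements by $e^{\bb\cdot\xi}$. This leaves the relative errors in \eqref{eq:loc} unchanged. Lemmas \ref{lem:weight}--\ref{lem:local} then apply with $(b,\bb)$ replaced by $(\beta,0)$. Since $\w\bb=0$, the first weight in \eqref{eq:param} may be taken to be $1+\mu_n$. In Lemma \ref{lem:prob}, the first coordinate is then treated like the others. Hence, for $d\ge d_0$, Theorem \ref{thm:main} holds for this variant with $H^{-2}+H^{-1}\sqrt d$ in place of $\Lambda$.
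\end{remark}

\section{Optimality of the dependence on the degree}

We return to the algorithm of Section 4, in either version, with $F=S_\Gamma$ and the $\rho$-scaling. Let $\Omega$ be the unit square, divided into equal square subdomains. The triangulation is uniform, with a fixed number of nodes, at least $13$, in the interior of each subdomain edge. We take $M_{KL}=\infty$, and all $M_i$ equal to a fixed number. For a fixed $K>1$, let
\[
p(d,H)=\PP\bigl(\cond(\M_P^{-1}S_\Gamma)>K\cond(\M^{-1}S_\Gamma)\bigr).
\]
With the monic Hermite polynomials $\mathit{He}_k$, define
\[
c_k(s)=\frac{\sigma^k}{k!}\mathit{He}_k(s/\sigma),\qquad
\chi_d(s)=e^{s+\sigma^2/2}\sum_{k=0}^d(-1)^kc_k(s).
\]
The generating function $\sum_kt^kc_k(s)=e^{ts-\sigma^2t^2/2}$ shows that $\chi_d(s)\to1$ for fixed $s$. Recall that $\vartheta_*e^{1+\vartheta_*}=1$. This constant is familiar from Szeg\H o's work on the partial sums of the exponential series \cite{Sz24}.

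\begin{lemma}\label{lem:chi}
As $d\to\infty$,
\[
\sup_{|s|\le\vartheta d}|\chi_d(s)-1|\to0\ \text{ if }0<\vartheta<\vartheta_*,\qquad
\inf_{s\ge\vartheta d}(-1)^d\chi_d(s)\to\infty\ \text{ if }\vartheta>\vartheta_* .
\]
\end{lemma}

\begin{proof}
Since $c_k'=c_{k-1}$, we have $\chi_d'(s)=(-1)^de^{s+\sigma^2/2}c_d(s)$. The zeros of $\mathit{He}_d$ lie in $[-2\sqrt d,2\sqrt d]$ \cite{SzBook}. Hence $|c_d(s)|\le(|s|+2\sigma\sqrt d)^d/d!$ for all $s$, and $c_d(s)\ge(s-2\sigma\sqrt d)^d/d!$ for $s\ge2\sigma\sqrt d$.

By Stirling's formula, $|\chi_d'(s)|\le(\vartheta e^{1+\vartheta})^de^{o(d)}$ for $|s|\le\vartheta d$. As $\chi_d(0)\to1$, the first claim follows. In particular, $\chi_d(2\sigma\sqrt d)\to1$. Beyond $2\sigma\sqrt d$, the function $(-1)^d\chi_d$ is increasing. Its derivative on $[\vartheta d-1,\vartheta d]$ is at least $(\vartheta e^{1+\vartheta})^de^{-o(d)}$, which proves the second claim.
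\end{proof}

In the next lemma, $o(1)$ denotes a quantity bounded in modulus, uniformly in $i$, $f$ and $y$, by a random variable that tends to zero in probability as $H\to0$.

\begin{lemma}\label{lem:frozen}
Fix $d$. As $H\to0$, we have $\tau=o(1)$, $\osc=o(1)$, and on each subdomain
\begin{align*}
f^TB_df&=\bigl(\chi_d(a(x_i)-\sigma^2)+o(1)\bigr)\,f^TA_{*,rr}^{-1}f,\\
\|(X_d-X_*)y\|^2_{A_{*,rr}}&=o(1)\,y^TS_{*,\Pi}y,\\
y^TS_{\Pi,d}\,y&=\bigl(\chi_d(-a(x_i))+o(1)\bigr)\,y^TS_{*,\Pi}y\qquad\text{in version (P)}.
\end{align*}
In version (E), the last factor is $1+o(1)$.
\end{lemma}

\begin{proof}
By \eqref{eq:tails}, $Z$ and $\max_i|\xi^{(i)}|$ are $O(\sqrt{\log(1/H)})$ in probability. So \eqref{eq:Z} gives the claims on $\tau$ and $\osc$. Choose the sign of $a_1$ so that $b_1(x_i)\ge0$. From $\sum_{m\ge1}b_m(x_i)^2=\sigma^2$ and \eqref{eq:modes}, we get $b(x)=\sigma e_1+O(H)$ on $\Oi$. Consequently $\sigma\xi_1$ and $b(x)\cdot\xi$ both equal $a(x_i)+o(1)$.

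On the fixed finite-dimensional space $\Pol_d$, the operators $p\mapsto P_d[e^{\zeta\cdot\xi}p]$ are positive definite and depend smoothly on $\zeta$. Hence the form $\A$ is uniformly coercive with respect to $\|\nabla u\|_0$. Replacing $b$ by $\sigma e_1$ changes it by $O(H)$, and so changes $\nabla u_d$ and $q_d$ in \eqref{eq:gal} by $O(H)\N$ in the norm $\|\cdot\|_0$. Since $|p(\xi)|\le C_d(1+|\xi|)^d\|p\|$ on $\Pol_d$, their values at $\xi^{(i)}$ change by $o(1)\N$. The field $a$ is bounded on $\Omega$, so the passage to relative errors in the proof of Lemma \ref{lem:local} costs only a factor bounded in probability. It therefore suffices to compute the surrogates for $b\equiv\sigma e_1$.

In that case, $A_*=e^{\sigma\xi_1}A_0$, where $A_0$ is the stiffness matrix of the Laplacian. Thus $X_d=X_*$, and in version (P),
\[
S_{\Pi,d}=e^{-\sigma\xi_1}P_d[e^{\sigma\xi_1}]\,S_{*,\Pi}=\chi_d(-\sigma\xi_1)\,S_{*,\Pi}.
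\]
Moreover, $B_d=\pi_dA_{0,rr}^{-1}$. Here $\pi_d$ is the orthogonal projection of $e^{-\sigma\xi_1}$ onto $\Pol_d$ for the Gaussian measure centered at $\sigma e_1$. By the generating function,
\[
\pi_d=e^{-\sigma^2/2}\sum_{k\le d}(-1)^kc_k(\sigma\xi_1-\sigma^2).
\]
Hence $B_d=\chi_d(\sigma\xi_1-\sigma^2)A_{*,rr}^{-1}$.
\end{proof}

\begin{theorem}\label{thm:sharp}
In the setting of this section, for every $K>1$,
\[
\lim_{d\to\infty}\frac1{d^2}\log\liminf_{H\to0}p(d,H)
=\lim_{d\to\infty}\frac1{d^2}\log\limsup_{H\to0}p(d,H)=-\frac{\vartheta_*^2}{2\sigma^2}.
\]
\end{theorem}

\begin{proof}
{\bf Upper bound.} Let $0<\vartheta<\vartheta_*$, and fix $\epsilon_0\in(0,1/4]$ with $e^{10\epsilon_0}\le K$. Let $d$ be so large that $|\chi_d-1|\le\epsilon_0/2$ on $[-\vartheta d,\vartheta d]$. Consider the event $\|a\|_{L^\infty(\Omega)}\le\vartheta d-\sigma^2$. By Lemma \ref{lem:frozen}, \eqref{eq:loc} and $\tau\le\epsilon_0$ hold on this event, apart from a subset whose probability tends to zero with $H$. Lemma \ref{lem:global} then gives $\cond(\M_P^{-1}S_\Gamma)\le K\cond(\M^{-1}S_\Gamma)$. By \eqref{eq:borell},
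\[
\limsup_{H\to0}p(d,H)\le\PP\bigl(\|a\|_{L^\infty(\Omega)}>\vartheta d-\sigma^2\bigr)\le\exp\Bigl(-\frac{\vartheta^2d^2}{2\sigma^2}+O(d)\Bigr).
\]
Let $d\to\infty$, and then $\vartheta\uparrow\vartheta_*$.

{\bf Lower bound.} Fix distinct points $x',x''\in\Omega$, and let $\varrho\in(0,1)$ be the correlation of $a(x')$ and $a(x'')$. For $\vartheta_*<\vartheta<\vartheta_*/\varrho$, define
\[
\mathcal E=\bigl\{0\le a(x')-\sigma^2-\vartheta d\le1,\quad|a(x'')-\varrho a(x')|\le1\bigr\}.
\]
The two conditions are independent, so $\PP(\mathcal E)\ge\exp(-\vartheta^2d^2/(2\sigma^2)-O(d))$. Put $\chi'=\chi_d(a(x')-\sigma^2)$ and $\chi''=\chi_d(a(x'')-\sigma^2)$. By Lemma \ref{lem:chi}, $|\chi'|\to\infty$ and $\chi''\to1$ uniformly on $\mathcal E$ as $d\to\infty$.

Suppose that $\M_P^{-1}$ is positive definite, since otherwise the condition number is infinite. Choose an interior subdomain edge within distance $2H$ of $x'$. For a vector $v$ supported on its interior nodes, let $f$ be $\widetilde R_Dv$ extended by zero to the interior unknowns. The vectors $\Psi^Tf$ and $\Psi_P^Tf$ vanish except at the vertices of the two adjacent subdomains, of which there are at most six. The edge has at least $13$ interior nodes, so there is $v\ne0$ with $\Psi^Tf=\Psi_P^Tf=0$. For this $v$, the coarse terms drop out of both preconditioners, and Lemma \ref{lem:frozen} gives
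\[
\frac{v^T\M_P^{-1}v}{v^T\M^{-1}v}=\chi'+o(1).
\]
The same construction near $x''$ gives the quotient $\chi''+o(1)$.

By \eqref{eq:exact} and Lemma \ref{lem:frozen}, $\cond(\M^{-1}S_\Gamma)\le C_1$ with probability tending to one as $H\to0$, where $C_1$ is independent of $d$. Fix a large $d$. On $\mathcal E$, apart from a subset whose probability tends to zero with $H$, we obtain
\[
\cond(\M_P^{-1}S_\Gamma)\ge\frac{\cond(\M_P^{-1}\M)}{\cond(\M^{-1}S_\Gamma)}\ge\frac{|\chi'|}{2C_1}>KC_1\ge K\cond(\M^{-1}S_\Gamma).
\]
Thus $\liminf_{H\to0}p(d,H)\ge\PP(\mathcal E)$. Let $d\to\infty$, and then $\vartheta\downarrow\vartheta_*$.
\end{proof}

By Theorem \ref{thm:sharp}, the term $d^2$ in Theorem \ref{thm:main}(a) cannot be replaced by a faster growing function of $d$. In the limit of many subdomains, the smallest degree with failure probability at most $\delta$ is asymptotic to $\sigma\vartheta_*^{-1}\sqrt{2\log(1/\delta)}$ as $\delta\to0$. We make no optimality claim for the terms of $\Lambda$ that depend on $H$.

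\begin{remark}
For odd $d$, the function $\chi_d(s)$ is negative when $s$ is large. By Lemma \ref{lem:frozen}, the local coarse matrices of version (P) then have the wrong sign on small subdomains where $a$ is very negative. This is consistent with an experiment in \cite[Section 6]{TZ}, in which one sample had an indefinite coarse matrix for $d=5$ but not for $d=6$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{AT} R.~J. Adler and J.~E. Taylor. {\em Random Fields and Geometry}. Springer, 2007.

\bibitem{BNT} I.~Babu\v ska, F.~Nobile, and R.~Tempone. A stochastic collocation method for elliptic partial differential equations with random input data. {\em SIAM J. Numer. Anal.}, 45:1005--1034, 2007.

\bibitem{BCDM} M.~Bachmayr, A.~Cohen, R.~DeVore, and G.~Migliorati. Sparse polynomial approximation of parametric elliptic PDEs. Part II: lognormal coefficients. {\em ESAIM Math. Model. Numer. Anal.}, 51:341--363, 2017.

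\bibitem{CJGX} Y.~Chen, J.~Jakeman, C.~Gittelson, and D.~Xiu. Local polynomial chaos expansion for linear differential equations with high dimensional random inputs. {\em SIAM J. Sci. Comput.}, 37:A79--A102, 2015.

\bibitem{CT} J.~M. Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. {\em Comm. Math. Phys.}, 34:251--270, 1973.

\bibitem{Con} A.~A. Contreras, P.~Mycek, O.~P. Le~Ma\^itre, F.~Rizzi, B.~Debusschere, and O.~M. Knio. Parallel domain decomposition strategies for stochastic elliptic equations. Part B: Accelerated Monte Carlo sampling with local PC expansions. {\em SIAM J. Sci. Comput.}, 40:C547--C580, 2018.

\bibitem{Do03} C.~R. Dohrmann. A preconditioner for substructuring based on constrained energy minimization. {\em SIAM J. Sci. Comput.}, 25:246--258, 2003.

\bibitem{Do07} C.~R. Dohrmann. An approximate BDDC preconditioner. {\em Numer. Linear Algebra Appl.}, 14:149--168, 2007.

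\bibitem{EG} M.~Eigel and R.~Gruhlke. A hybrid FETI-DP method for non-smooth random partial differential equations. WIAS Preprint 2565, 2018.

\bibitem{Gi} C.~J. Gittelson. Stochastic Galerkin discretization of the log-normal isotropic diffusion problem. {\em Math. Models Methods Appl. Sci.}, 20:237--263, 2010.

\bibitem{KMV} D.~Kolombage, A.~M{\aa}lqvist, and B.~Verf\"urth. Subspace decomposition with defect diffusion coefficient. arXiv:2603.09924, 2026.

\bibitem{LW} J.~Li and O.~B. Widlund. On the use of inexact subdomain solvers for BDDC algorithms. {\em Comput. Methods Appl. Mech. Engrg.}, 196:1415--1428, 2007.

\bibitem{MD} J.~Mandel and C.~R. Dohrmann. Convergence of a balancing domain decomposition by constraints and energy minimization. {\em Numer. Linear Algebra Appl.}, 10:639--659, 2003.

\bibitem{MDT} J.~Mandel, C.~R. Dohrmann, and R.~Tezaur. An algebraic theory for primal and dual substructuring methods by constraints. {\em Appl. Numer. Math.}, 54:167--193, 2005.

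\bibitem{MS} A.~Mugler and H.-J. Starkloff. On the convergence of the stochastic Galerkin method for random elliptic partial differential equations. {\em ESAIM Math. Model. Numer. Anal.}, 47:1237--1263, 2013.

\bibitem{RCL} J.~F. Reis, P.~M. Congedo, and O.~P. Le~Ma\^itre. Stochastic preconditioning of domain decomposition methods for elliptic equations with random coefficients. {\em Comput. Methods Appl. Mech. Engrg.}, 381:113845, 2021.

\bibitem{Sz24} G.~Szeg\H o. \"Uber eine Eigenschaft der Exponentialreihe. {\em Sitzungsber. Berl. Math. Ges.}, 23:50--64, 1924.

\bibitem{SzBook} G.~Szeg\H o. {\em Orthogonal Polynomials}, 4th edition. American Mathematical Society, 1975.

\bibitem{TW} A.~Toselli and O.~B. Widlund. {\em Domain Decomposition Methods: Algorithms and Theory}. Springer, 2005.

\bibitem{TZ} X.~Tu and J.~Zhang. Stochastic BDDC algorithms. arXiv:2510.05993, 2025.
\end{thebibliography}

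\end{document}
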